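# Deterministic Sub-sampled Methods with Optimal Worst-Case Numbers of Function and Gradient Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sub-sampled methods with exact function evaluations compute the values of all $d$ components of a finite sum at every iteration. We ask how many component gradients this many values can save a deterministic method in the worst case. For components whose Hessians have eigenvalues in $[-\sigma,L]$, we give a deterministic method that finds an $\varepsilon$-approximate stationary point with $\mathcal O(d\sqrt{L\sigma}\,\varepsilon^{-2})$ component values and only $\mathcal O((d\sigma+\sqrt{dL\sigma})\varepsilon^{-2})$ component gradients. We prove matching lower bounds. For strongly convex components, the method makes as few passes over the data as the accelerated gradient method and evaluates as few gradients as accelerated randomized methods. The saving requires the evaluation point to move during a pass. With the same number of values, any deterministic method that alternates between a gradient sample and an exact function evaluation must, in the worst case, sample a constant fraction of the components on average.

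## 1 Introduction

**Motivation and Contributions.** This paper concerns the problem

$$
\min_{x\in\mathbb R^n} f(x):=\frac1d\sum_{i=1}^d f_i(x), \tag{1}
$$

with components of class $C^2$. Gonçalves and Grapiglia [9] solve (1) by deterministic trust-region methods that sub-sample the derivatives and evaluate $f$ exactly. Their analysis bounds the number of iterations for arbitrary samples of a prescribed size. Their implementation goes further: since all the values $f_i(x_k)$ are available, it samples the components with the largest values, and it reduces the cost by up to one half in their tests. This suggests the following question.

*If a deterministic method may compute $d$ component values per iteration, how few component gradients does it need in the worst case?*

Let $N_f$ and $N_g$ count component values and component gradients. Suppose that $-\sigma I\preceq\nabla^2f_i\preceq LI$ and $f(x_0)-\inf f\le\Delta_f$, and put

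$$
\kappa:=L/\sigma,\qquad \Lambda:=\sigma\Delta_f\,\varepsilon^{-2}. \tag{2}
$$

Up to logarithms, accelerated full-gradient methods reach $\|\nabla f(x)\|\le\varepsilon$ with $d\sqrt\kappa\,\Lambda$ component gradients [3], while random sampling achieves $(d+\sqrt{d\kappa})\Lambda$ [10]. The same gap occurs for strongly convex sums [1, 12]. Deterministic methods cannot improve on full gradients for strongly convex sums [16], or when $\sigma=L$ [8]. However, these lower bounds charge a value and a gradient equally.

Counting them separately, we obtain the following results. All constants are absolute, and in particular independent of $n$.

1. For $\Lambda\ge\log(2\kappa)$, a deterministic method attains simultaneously
$$
N_f=\mathcal O\big(d\sqrt\kappa\,\Lambda\big)\quad\text{and}\quad N_g=\mathcal O\big((d+\sqrt{d\kappa})\Lambda\big). \tag{3}
$$
For $\mu$-strongly convex components and relative accuracy $\varepsilon$, the same bounds hold with $\kappa=L/\mu$ and $\Lambda=\log(\kappa/\varepsilon)$.
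2. In the nonconvex case, every deterministic method needs $N_f+N_g=\Omega(d\sqrt\kappa\,\Lambda)$. It also needs $N_g=\Omega((d+\sqrt{d\kappa})\Lambda)$, however large $N_f$ is.
3. A deterministic method that follows each gradient sample by an exact evaluation of $f$, as in [9], needs $N_fN_g=\Omega(d^2\kappa\Lambda^2)$. This exceeds the product in (3) by a factor of order $\sqrt{\min\{d,\kappa\}}$.

The closest earlier result known to us is due to Dünner, Parnell and Jaggi [7]. For generalized linear models, they show that selecting the coordinates with the largest duality gaps gives a guarantee at least as good as that of uniform sampling. Their rate is not accelerated, and it uses all the gaps at one point before each selection, which is the pattern restricted by item 3. Stored gradients are also reused, under other tests, in [2, 5].

Our method uses the table of lower models of MISO [14], quadratic averaging [6], and an outer acceleration in the spirit of [12]. The main new ingredient is a cyclic procedure that tests each component at its own point. Reflections of Peaceman–Rachford type [13] make the averages of these points agree at the rate $1/S$ after $S$ passes.

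**Contents.** Section 2 states the assumptions and analyzes the cyclic procedure. Sections 3 and 4 treat strongly convex and nonconvex components, respectively. Section 5 proves the lower bounds, and Section 6 concludes.

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\mathcal N=\{1,\dots,d\}$. A bar denotes an average over $i\in\mathcal N$, as in $\bar v=\frac1d\sum_iv_i$. The minimum value of a function $M$ is $M^*$.

## 2 Assumptions and Auxiliary Results

The nonconvex results use the following assumptions.

**(A1)** There are $0<\sigma\le L$ such that $-\sigma I\preceq\nabla^2f_i(x)\preceq LI$ for all $x$ and $i$.

**(A2)** $f(x_0)-\inf f\le\Delta_f$.

Components with $L$-Lipschitz gradients always satisfy (A1) with $\sigma=L$. We first record three elementary inequalities.

**Lemma 2.1.** *Let $e\in C^2(\mathbb R^n)$ satisfy $\nabla^2e\preceq LI$, and let $\ell\le e$ be affine. Then, for all $x$ and $w$:*

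*(a) $\|\nabla e(x)-\nabla\ell\|^2\le2L\,(e(x)-\ell(x))$;*

*(b) if $e\ge0$, then $e(x)\le2e(w)+L\|x-w\|^2$;*

*(c) if $e\ge0$, then $\frac12\ell(x)+\frac1{8L}\|\nabla\ell\|^2\le e(x)$.*

*Proof.* A gradient step with stepsize $1/L$ decreases the nonnegative function $e-\ell$ by at least $\|\nabla e(x)-\nabla\ell\|^2/(2L)$. This gives (a). If $e\ge0$, then (a) also holds with $\ell=0$. Item (b) now follows from $e(x)\le e(w)+\|\nabla e(w)\|^2/(2L)+L\|x-w\|^2$. Adding the two instances of (a), we get

$$
2e(x)-\ell(x)\ge\frac{\|\nabla e(x)\|^2+\|\nabla e(x)-\nabla\ell\|^2}{2L}\ge\frac{\|\nabla\ell\|^2}{4L},
$$

which is (c). ∎

In the procedure below, $e_i$ will be the error of a stored model of $f_i$, with the origin moved to a trial point. The procedure either improves the models or finds a nearby point at which they are accurate on average.

> **Procedure A: Cyclic Sub-sampling**
>
> **Step 0.** The data are functions $e_i\ge0$ with $0\preceq\nabla^2e_i\preceq LI$, and numbers $\nu\ge4L/d$ and $\eta>0$. Set $S:=\lceil\sqrt{L/\nu}\,\rceil$, $s:=1$, $h:=0\in\mathbb R^n$, and $v_i:=0\in\mathbb R^n$, $\ell_i:\equiv0$ for $i\in\mathcal N$.
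>
> **Step 1.** For $i=1,\dots,d$ in turn, perform Steps 1.1–1.3.
>
> **Step 1.1.** Set $z:=(dh+v_i)/(d+1)$ and evaluate $e_i(z)$.
>
> **Step 1.2.** If
> $$e_i(z)-\ell_i(z)\le\eta+\nu\|v_i\|^2, \tag{4}$$
> set $p:=0$. Otherwise *refresh* component $i$: evaluate $\nabla e_i(z)$, set $p:=\nabla e_i(z)-\nabla\ell_i$, and replace $\ell_i$ by the linearization of $e_i$ at $z$.
>
> **Step 1.3.** Set $w:=z-\dfrac{p}{\nu(d+1)}$, $\;h:=2w-h$ and $v_i:=2w-v_i$.
>
> **Step 2.** Set $c^s:=\bar v$, and then $v_i:=2c^s-v_i$ for all $i$.
>
> **Step 3.** Set $a_i:=\frac12\ell_i+\frac1{8L}\|\nabla\ell_i\|^2$ and
> $$D:=\min_\xi\Big\{\bar a(\xi)+\frac\nu2\|\xi\|^2\Big\}=\bar a(0)-\frac{\|\nabla\bar a\|^2}{2\nu}. \tag{5}$$
> If $D\ge\eta$, return the affine functions $a_1,\dots,a_d$.
>
> **Step 4.** If $s=S$, return the vector $t:=\frac1S\sum_{j=1}^Sc^j$. Otherwise increase $s$ by one and go to Step 1.

By convexity, $\ell_i\le e_i$ at all times. The *residual* of a refresh is the left-hand side of (4). Let $\mathcal R$ be the sum of the residuals so far, divided by $d$. The next lemma shows that $D$ controls the whole state of the procedure.

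**Lemma 2.2.** *At Step 3 of pass $s$, we have $\nabla\bar\ell=-\frac\nu2(h+c^s)$ and*

$$
D\ge\frac{\mathcal R}4+\frac\nu{16}\Big(\|h\|^2+\frac1d\sum_i\|v_i\|^2\Big)+\frac1{8Ld}\sum_i\|\nabla\ell_i\|^2. \tag{6}
$$

*Proof.* Define $E(\xi):=\frac\nu4\|h-\xi\|^2+\frac\nu{4d}\sum_i\|v_i-\xi\|^2$. We claim that, after every execution of Step 1.3 or Step 2,

$$
E(\xi)+\frac{\mathcal R}2\le\bar\ell(\xi)+\frac\nu2\|\xi\|^2\qquad\forall\xi\in\mathbb R^n. \tag{7}
$$

Initially (7) is an equality. Step 2 preserves the mean and the variance of the $v_i$, so it preserves $E$. At a visit to component $i$, the terms of $E(\xi)$ that involve $h$ and $v_i$ add up to

$$
\frac\nu{4d}\Big[(d+1)\|z-\xi\|^2+\frac d{d+1}\|h-v_i\|^2\Big].
$$

Step 1.3 changes the sign of $h-v_i$ and moves the weighted mean $z$ to $z-2p/(\nu(d+1))$. Hence $E(\xi)$ increases by

$$
\frac1d\Big[\langle p,\xi-z\rangle+\frac{\|p\|^2}{\nu(d+1)}\Big].
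$$

Without a refresh, nothing in (7) changes. At a refresh with residual $r$, Lemma 2.1(a) gives $\|p\|^2\le2Lr$, so $\|p\|^2/(\nu(d+1))\le r/2$. The left-hand side of (7) then increases by at most $(r+\langle p,\xi-z\rangle)/d$. This is exactly the increase of $\bar\ell(\xi)$, which proves (7).

The difference of the two sides of (7) is affine and nonnegative, hence constant. Comparing gradients at $\xi=0$ gives the formula for $\nabla\bar\ell$. Finally, (7) and the inequality $\|v-\xi\|^2+\|\xi\|^2\ge\frac12\|v\|^2$ yield

$$
\frac12\bar\ell(\xi)+\frac\nu2\|\xi\|^2\ge\frac{\mathcal R}4+\frac12\Big[E(\xi)+\frac\nu2\|\xi\|^2\Big]\ge\frac{\mathcal R}4+\frac{E(0)}4.
$$

Together with the definition of $a_i$, this gives (6). ∎

**Lemma 2.3.** *Procedure A evaluates at most $Sd$ component values and $5d$ component gradients. It returns either affine functions $a_i\le e_i$ with $D\ge\eta$, or a vector $t$ with*

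$$
\bar e(t)+2\nu\|t\|^2\le98\,\eta. \tag{8}
$$

*Proof.* A superscript $s$ denotes the state at the end of pass $s$, and $g_i^s:=\nabla\ell_i^s$. If pass $s$ ends with $D<\eta$, then (6) gives

$$
\mathcal R^s\le4\eta,\qquad \nu\|h^s\|^2+\frac\nu d\sum_i\|v_i^s\|^2\le16\eta,\qquad\frac1d\sum_i\|g_i^s\|^2\le8L\eta. \tag{9}
$$

Every residual exceeds $\eta$. So at most $4d$ refreshes precede the last pass, and at most $5d$ occur in total. The inequality $a_i\le e_i$ is Lemma 2.1(c).

Suppose now that $t$ is returned, so that (9) holds for $s=0,\dots,S$. Let $w_i^s$ be the point $w$ of the visit to $i$ in pass $s$. Let $r_i^s$ be the residual of that visit, with $r_i^s=0$ if there is no refresh. Steps 1.3 and 2 give

$$
w_i^s=c^s+\tfrac12\big(v_i^{s-1}-v_i^s\big). \tag{10}
$$

After a refresh, $e_i(w)-\ell_i(w)\le\frac L2\|w-z\|^2\le r_i^s/16$. Otherwise $w=z$ and (4) holds. In both cases,

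$$
e_i(w_i^s)\le\ell_i^s(c^s)+\tfrac12\langle g_i^s,v_i^{s-1}-v_i^s\rangle+\Big[\eta+\nu\|v_i^{s-1}\|^2+\frac{r_i^s}{16}\Big]. \tag{11}
$$

We bound the average of each of these three terms over $i\in\mathcal N$ and $1\le s\le S$.

*First term.* By (5), $\frac12\bar\ell^s(0)-\|\bar g^s\|^2/(8\nu)\le\eta$. Put $b:=h^s+c^s$, so that $\bar g^s=-\nu b/2$ by Lemma 2.2. Then

$$
\bar\ell^s(c^s)\le2\eta+\frac\nu{16}\|b\|^2-\frac\nu2\langle b,b-h^s\rangle\le2\eta+\frac\nu7\|h^s\|^2\le5\eta,
$$

where the second inequality follows by maximizing over $b$.

*Second term.* Since $g_i^0=0$, summation by parts gives

$$
\sum_{s=1}^S\langle g_i^s,v_i^{s-1}-v_i^s\rangle=\sum_{s=1}^S\langle g_i^s-g_i^{s-1},v_i^{s-1}\rangle-\langle g_i^S,v_i^S\rangle .
$$

Only refreshes contribute to the sum on the right. At a refresh, $\|g_i^s-g_i^{s-1}\|^2\le2Lr_i^s$, and $\nu\|v_i^{s-1}\|^2\le r_i^s$ because (4) fails. Each summand is therefore at most $\sqrt2\,Sr_i^s$. By (9) and the Cauchy–Schwarz inequality, the average of the second term of (11) is at most

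$$
\frac1{2S}\Big(4\sqrt2\,S\eta+\sqrt{8L\eta\cdot16\eta/\nu}\Big)\le6\sqrt2\,\eta .
$$

*Third term.* By (9), its average is at most $(1+16+\frac14)\eta$.

Put $\hat w_i:=\frac1S\sum_sw_i^s$. The three bounds and the convexity of $e_i$ give $\frac1d\sum_ie_i(\hat w_i)\le31\eta$. The sum of (10) over $s$ telescopes, so $\hat w_i=t-v_i^S/(2S)$. Hence, by Lemma 2.1(b) and (9),

$$
\bar e(t)\le62\eta+\frac L{4S^2}\cdot\frac{16\eta}\nu\le66\eta .
$$

Finally, $t$ is the average of all the $v_i^s$ with $s\ge1$, so $\nu\|t\|^2\le16\eta$. This proves (8). ∎

## 3 Method for Minimizing Sums of Strongly Convex Components

In this section, (A1) is replaced by the following assumption, and $\kappa:=L/\mu$.

**(A3)** There are $0<\mu\le L$ such that $\mu I\preceq\nabla^2f_i(x)\preceq LI$ for all $x$ and $i$.

A *lower model* of a function is a quadratic minorant with Hessian $\mu I$. The method stores a lower model $q_i$ of each $f_i$ and a lower model $M_k$ of $f$.

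> **Algorithm 1: Accelerated Sub-sampled Method**
>
> **Step 0.** Given $x_0$, set $\tau:=\min\{1,\sqrt{d\mu/(4L)}\}$, $\nu:=\mu/\tau^2$,
> $$q_i(x):=f_i(x_0)+\langle\nabla f_i(x_0),x-x_0\rangle+\tfrac\mu2\|x-x_0\|^2\quad(i\in\mathcal N),$$
> $M_0:=\bar q$ and $k:=0$.
>
> **Step 1.** Set $G_k:=\bar q$, $\;Q_k:=(1-\tau)M_k+\tau G_k$, $\;u_k:=\operatorname{argmin}Q_k$, $\;y_k:=(1-\tau)x_k+\tau u_k$, and
> $$\Gamma_k:=2[f(x_k)-M_k^*]+[f(x_k)-Q_k^*]+(1-\tau)[f(x_k)-G_k(x_k)]. \tag{12}$$
> If $\Gamma_k=0$, return $x_k$.
>
> **Step 2.** Run Procedure A with $e_i(\xi):=(f_i-q_i)(y_k+\xi)$ and $\eta:=\tau\Gamma_k/400$.
>
> **Step 3.** If a vector $t$ is returned (*successful iteration*), set $x_{k+1}:=y_k+t$ and $M_{k+1}:=Q_k$, and evaluate $f(x_{k+1})$. Otherwise (*unsuccessful iteration*), set $x_{k+1}:=x_k$, $M_{k+1}:=M_k$ and $q_i:=q_i+a_i(\,\cdot-y_k)$ for all $i$.
>
> **Step 4.** Increase $k$ by one and go to Step 1.

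**Remark 3.1.** (i) By Lemma 2.3 and induction, $q_i$ remains a lower model of $f_i$, and $G_k,M_k,Q_k$ are lower models of $f$. Since also $\nu\ge4L/d$, the data in Step 2 are admissible. The three brackets in (12) are nonnegative, and

$$
\Gamma_k\ge3\,(f(x_k)-f^*). \tag{13}
$$

(ii) Since $\tau\sqrt\kappa\ge\frac12$, we have $S+1\le\tau\sqrt\kappa+2\le5\tau\sqrt\kappa$. Thus an iteration uses at most $5\tau d\sqrt\kappa$ component values and $5d$ component gradients.

(iii) The method needs $\mathcal O(dn)$ memory and $\mathcal O(n)$ arithmetic operations per component value.

We now show that both types of iteration reduce $\Gamma_k$.

**Lemma 3.2.** *Suppose that (A3) holds. Then $\Gamma_{k+1}\le(1-\tau/400)\,\Gamma_k$.*

*Proof.* We omit the index $k$ and write $+$ for $k+1$.

**Case I:** the iteration is unsuccessful.

Here $G_+=G+A$, where $A:=\bar a(\,\cdot-y)$ is affine. Hence $Q_+^*=Q^*+\tau A(u)-\tau^2\|\nabla A\|^2/(2\mu)$. Since $\tau A(u)+(1-\tau)A(x)=A(y)=\bar a(0)$, equations (12) and (5) give

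$$
\Gamma_+=\Gamma-\bar a(0)+\frac{\|\nabla\bar a\|^2}{2\nu}=\Gamma-D\le\Gamma-\eta .
$$

**Case II:** the iteration is successful.

Here $G_+=G$. Put $\delta:=\|\nabla G(u)\|^2/(2\nu)$. Since $(1-\tau)\nabla M(u)=-\tau\nabla G(u)$, we have

$$
(1-\tau)(M(u)-M^*)=(1-\tau)\frac{\|\nabla M(u)\|^2}{2\mu}\ge\delta .
$$

Moreover, $Q_+=(1-\tau)Q+\tau G$ has gradient $\tau\nabla G(u)$ at $u$. Therefore

$$
M_+^*=Q(u)\ge(1-\tau)M^*+\tau G(u)+\delta,\qquad Q_+^*=(1-\tau)Q^*+\tau G(u)-\delta. \tag{14}
$$

Next, $x_+=(1-\tau)x+\tau(u+t/\tau)$ and $f(x_+)=G(x_+)+\bar e(t)$. The convexity of $G$ and the bound $G(x)\le f(x)$ give

$$
\begin{aligned}
f(x_+)&\le(1-\tau)f(x)+\tau G(u)+\langle\nabla G(u),t\rangle+\frac\mu{2\tau}\|t\|^2+\bar e(t)\\
&\le(1-\tau)f(x)+\tau G(u)+\frac\delta3+98\eta .
\end{aligned}
$$

The last step uses $\langle\nabla G(u),t\rangle\le\frac\delta3+\frac32\nu\|t\|^2$, $\mu/\tau\le\nu$ and (8). Subtracting (14), we obtain

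$$
\begin{aligned}
f(x_+)-M_+^*&\le(1-\tau)(f(x)-M^*)-\tfrac23\delta+98\eta,\\
f(x_+)-Q_+^*&\le(1-\tau)(f(x)-Q^*)+\tfrac43\delta+98\eta .
\end{aligned}
$$

The multiples of $\delta$ cancel in (12), and the last bracket of $\Gamma_+$ equals $\bar e(t)\le98\eta$. Hence $\Gamma_+\le(1-\tau)\Gamma+392\eta=(1-\tau/50)\Gamma$. ∎

**Theorem 3.3.** *Suppose that (A3) holds, and let $\varepsilon\in(0,\frac12]$. Algorithm 1 finds $x_k$ with $f(x_k)-f^*\le\varepsilon(f(x_0)-f^*)$ using*

$$
N_f=\mathcal O\big(d\sqrt\kappa\,\log(\kappa/\varepsilon)\big)\quad\text{and}\quad N_g=\mathcal O\big((d+\sqrt{d\kappa})\log(\kappa/\varepsilon)\big).
$$

*Proof.* By Lemma 2.1(a), $\Gamma_0=3\|\nabla f(x_0)\|^2/(2\mu)\le3\kappa(f(x_0)-f^*)$. By Lemma 3.2 and (13), $\lceil400\tau^{-1}\log(\kappa/\varepsilon)\rceil$ iterations suffice. The bounds follow from Remark 3.1(ii) and $\tau^{-1}=\max\{1,2\sqrt{\kappa/d}\}$. ∎

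For comparison, Woodworth and Srebro [16, Theorem 4] show that, for $d\ge2$, $\kappa>73$ and $\varepsilon<1/(3\kappa)$, every deterministic method needs $\Omega(d\sqrt\kappa\log(1/(\kappa\varepsilon)))$ component oracle calls in high dimension. Theorem 3.3 meets this total when $\varepsilon\le\kappa^{-2}$. It also shows that all but a fraction $\mathcal O(\min\{d,\kappa\}^{-1/2})$ of these calls need only return a value.

## 4 Method for Computing Approximate Stationary Points

We return to (A1), (A2) and the notation (2). As in [3, 10], we regularize around a center $z$:

$$
f_i^z(x):=f_i(x)+\sigma\|x-z\|^2,\qquad f^z:=\frac1d\sum_if_i^z .
$$

These components satisfy (A3) with constants $\sigma$ and $3L$. A change of center adds an affine function to them, so the stored models can be carried over. This avoids a logarithmic factor at each change.

> **Algorithm 2: Sub-sampled Method for Nonconvex Components**
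>
> **Step 0.** Given $x_0$ and $\varepsilon>0$, set $\theta:=\varepsilon^2/(20\sigma)$ and $z_0:=x_0$. Initialize Algorithm 1 for the components $f_i^{z_0}$, with $(\mu,L)$ replaced by $(\sigma,3L)$.
>
> **Step 1.** Perform Step 1 of Algorithm 1 for $f^{z_k}$. If $\Gamma_k\le\theta/\kappa^2$, return $x_k$.
>
> **Step 2.** Perform Steps 2 and 3 of Algorithm 1 for the components $f_i^{z_k}$.
>
> **Step 3.** If
> $$\Gamma_k>\theta\quad\text{and}\quad f^{z_k}(x_{k+1})\le f(z_k)-\theta, \tag{15}$$
> set $z_{k+1}:=x_{k+1}$ and add the affine function $f^{z_{k+1}}-f^{z_k}$ to $M_{k+1}$ and to every $q_i$. Otherwise set $z_{k+1}:=z_k$.
>
> **Step 4.** Increase $k$ by one and go to Step 1.

The next lemma shows that any growth of $\Gamma_k$ is paid for by a decrease of $f$.

**Lemma 4.1.** *Suppose that (A1) and (A2) hold. Then*

$$
\Gamma_k\le3\kappa\Delta_f\exp\Big(\frac{3\Delta_f}\theta-\frac{\tau k}{400}\Big).
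$$

*Proof.* Put $\delta_k:=f(z_k)-f(z_{k+1})$. We claim that

$$
\Gamma_{k+1}\le(1-\tau/400)\exp(3\delta_k/\theta)\,\Gamma_k. \tag{16}
$$

If (15) fails, this is Lemma 3.2. Suppose that (15) holds. Then $\delta_k\ge\theta+\sigma\|z_{k+1}-z_k\|^2$. For a lower model $M$ of a function $F$,

$$
F(x)-M^*=[F(x)-M(x)]+\frac{\|\nabla M(x)\|^2}{2\sigma}.
$$

After an affine function with gradient $g$ is added to both $F$ and $M$, this quantity is at most twice its old value plus $\|g\|^2/\sigma$. The last bracket of (12) does not change. Taking $g=2\sigma(z_k-z_{k+1})$, and using Lemma 3.2 and $\Gamma_k>\theta$, we get

$$
\Gamma_{k+1}\le2\Big(1-\frac\tau{400}\Big)\Gamma_k+12\delta_k\le\Big(1-\frac\tau{400}\Big)\Big(2+\frac{13\delta_k}\theta\Big)\Gamma_k .
$$

Since $2+13r\le\exp(3r)$ for $r\ge1$, (16) follows. It remains to note that $\sum_{j<k}\delta_j\le\Delta_f$ and $\Gamma_0=3\|\nabla f(x_0)\|^2/(2\sigma)\le3\kappa\Delta_f$. ∎

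**Lemma 4.2.** *Suppose that (A1) holds. If Algorithm 2 returns $x_k$, then $\|\nabla f(x_k)\|\le\varepsilon$.*

*Proof.* Let $j\le k$ be the first index with $\Gamma_j\le\theta$. By (15) and Lemma 3.2, the center stays equal to $z:=z_j$ from then on. Either $x_j=z$, or the second test in (15) failed at iteration $j-1$. In both cases $f^z(x_j)>f^z(z)-\theta$. Let $\hat z$ minimize $f^z$. By strong convexity and (13),

$$
\frac\sigma2\|z-\hat z\|^2\le\theta+\frac{\Gamma_j}3\le\frac{4\theta}3,\qquad\frac\sigma2\|x_k-\hat z\|^2\le\frac{\Gamma_k}3\le\frac\theta{3\kappa^2}.
$$

Since $\nabla f(\hat z)=2\sigma(z-\hat z)$, we conclude that

$$
\|\nabla f(x_k)\|\le2\sigma\|z-\hat z\|+L\|x_k-\hat z\|\le5\sqrt{2\sigma\theta/3}\le\varepsilon .\qquad∎
$$

**Theorem 4.3.** *Suppose that (A1) and (A2) hold. Algorithm 2 returns a point with $\|\nabla f(x_k)\|\le\varepsilon$ using*

$$
N_f=\mathcal O\big(d\sqrt\kappa\,(\Lambda+\log(2\kappa))\big)\quad\text{and}\quad N_g=\mathcal O\big((d+\sqrt{d\kappa})(\Lambda+\log(2\kappa))\big).
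$$

*Proof.* We have $\Delta_f/\theta=20\Lambda$, and $\log(3r)\le2r$ for $r>0$. By Lemma 4.1, the test in Step 1 holds after at most $\lceil400\tau^{-1}(100\Lambda+3\log\kappa)\rceil$ iterations. Now apply Lemma 4.2, and Remark 3.1(ii) with condition number $3\kappa$. ∎

## 5 Lower Bounds for Deterministic Methods

A *deterministic method* makes a sequence of requests, each for one value $f_i(x)$ or one gradient $\nabla f_i(x)$, and then returns a point. The requests and the output may depend arbitrarily on earlier answers. A *batch* is a maximal run of consecutive gradient requests at one point. We may assume that no index is repeated within a batch.

A budget $(N_f,N_g,N_b)$ limits the numbers of values, gradients and batches. It is *sufficient* if, in every dimension, some method that respects it returns a point with $\|\nabla f(x)\|\le\varepsilon$ on all problems satisfying (A1) and (A2) with $x_0=0$. By reducing the budget if necessary, we may assume $N_b\le N_g\le dN_b$.

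Our hard instances use the gates of [4], separated by quadratic pieces as in [11]. Fix a smooth nondecreasing function $\Psi$ that equals $0$ on $(-\infty,\frac12]$ and $1$ on $[1,\infty)$. Let $\Phi(b):=5(\frac\pi2+\arctan b)$, and define the *gate*

$$
\Upsilon(a,b):=\Psi(-a)\Phi(-b)-\Psi(a)\Phi(b).
$$

It vanishes when $|a|\le\frac12$, and both of its partial derivatives are nonpositive. Moreover, $\partial_b\Upsilon(a,b)\le-1$ when $|a|\ge1$ and $|b|\le2$. Fix an absolute constant $c_0\ge16$ that bounds $|\Upsilon|$ and $\|\nabla^2\Upsilon\|$. Throughout this section, $\Lambda\ge16c_0^2$ and

$$
J:=\Big\lfloor\frac\Lambda{16c_0^2}\Big\rfloor,\qquad\lambda:=\frac\sigma{4c_0},\qquad\rho:=\frac{2\varepsilon}\lambda .
$$

Let $m,R$ be positive integers with $mR\le3\kappa$. An *$(m,R)$-network* has $J$ disjoint stages. Stage $j$ consists of two terminals $\alpha_j,\beta_j$ and at most $m$ inner nodes. Each component $i$ has a simple path $P_{ij}$ from $\alpha_j$ to $\beta_j$ within this stage. The numbers of edges of these paths satisfy $\frac1d\sum_i|P_{ij}|\le R$.

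The nodes $s$ carry orthonormal directions $u_s$. Put $\xi_s(x):=\langle u_s,x\rangle/\rho$ at terminals, $\xi_s(x):=\sqrt m\,\langle u_s,x\rangle/\rho$ at inner nodes, and $\xi_{\beta_0}:=1$. The components are

$$
f_i(x):=\lambda\rho^2H_i(\xi(x)),\qquad H_i(\xi):=\sum_{j=1}^J\Big[\Upsilon(\xi_{\beta_{j-1}},\xi_{\alpha_j})+\frac R2\sum_{(s,s')\in P_{ij}}(\xi_s-\xi_{s'})^2\Big]. \tag{17}
$$

**Lemma 5.1.** *The components (17) satisfy (A1) and (A2). If $\xi_{\beta_J}(x)=0$, then $\|\nabla f(x)\|>\varepsilon$.*

*Proof.* The gates act on disjoint sets of terminals, so their contribution to $\nabla^2f_i$ has norm at most $\lambda c_0=\sigma/4$. The paths contribute a positive semidefinite matrix of norm at most $4\lambda mR\le3L/16$. This gives (A1). Since $\bar H(0)\le0$ and $\bar H\ge-c_0J$, we also have $f(0)-\inf f\le\lambda\rho^2c_0J\le\Delta_f$.

Let $j$ be the first index with $|\xi_{\beta_j}|<1$, so that $|\xi_{\beta_{j-1}}|\ge1$. We construct a vector $\zeta$, supported on stage $j$ and with entries in $[0,1]$, such that $\langle\nabla\bar H(\xi),\zeta\rangle\le-1$. Every gate contributes a nonpositive amount to this inner product.

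**Case I:** $|\xi_{\alpha_j}|\le2$.

Take $\zeta=1$ on stage $j$. The paths contribute zero, and gate $j$ contributes at most $-1$.

**Case II:** $|\xi_{\alpha_j}|>2$.

Then $|\xi_{\alpha_j}-\xi_{\beta_j}|>1$. Let $a:=\min\{\xi_{\alpha_j},\xi_{\beta_j}\}$, and let $\zeta_s$ be the projection of $a+1-\xi_s$ onto $[0,1]$ for $s$ in stage $j$. Then $|\zeta_{\alpha_j}-\zeta_{\beta_j}|=1$, and $(\xi_s-\xi_{s'})(\zeta_s-\zeta_{s'})\le-(\zeta_s-\zeta_{s'})^2$ within the stage. The Cauchy–Schwarz and Jensen inequalities give

$$
\langle\nabla\bar H(\xi),\zeta\rangle\le-\frac Rd\sum_i\sum_{(s,s')\in P_{ij}}(\zeta_s-\zeta_{s'})^2\le-\frac Rd\sum_i\frac1{|P_{ij}|}\le-1 .
$$

In both cases, the vector $v:=\zeta_{\alpha_j}u_{\alpha_j}+\zeta_{\beta_j}u_{\beta_j}+m^{-1/2}\sum_{s\text{ inner}}\zeta_su_s$ satisfies $\|v\|\le\sqrt3$ and $\langle\nabla f(x),v\rangle\le-\lambda\rho=-2\varepsilon$. ∎

The next two proofs build the instance while the method runs. Each new direction is chosen orthogonal to all earlier directions and to all points submitted so far, including the pending one. Directions still undefined at termination are also chosen orthogonal to the output. This is possible when $n\ge N_f+N_g+1+J(\kappa+2)$.

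The first proof adapts the resisting oracle of [16, 8].

**Lemma 5.2.** *Every sufficient budget satisfies $N_f+N_g\ge\frac12dJ\sqrt\kappa$ and $N_g\ge dJ$.*

*Proof.* Take a network in which all components share the same paths. Number its nodes consecutively, so that $\bar H=\sum_{t=1}^T\phi_t(\xi_{t-1},\xi_t)$ with $\xi_0=1$. Each *link* $\phi_t$ is a gate or a quadratic term, and it vanishes at $(0,0)$ together with its gradient. For weights $\delta_{it}\in[0,2]$ with $\frac1d\sum_i\delta_{it}=1$, we replace $H_i$ by one of

$$
H_i^{\rm I}:=\sum_t\delta_{it}\,\phi_t(\xi_{t-1},\xi_t),\qquad H_i^{\rm II}:=H_i^{\rm I}+\sum_t(1-\delta_{it})\,\phi_t(\xi_{t-1},0).
$$

Neither replacement changes $f$.

For type I, use $m=\lfloor\sqrt\kappa\rfloor$ inner nodes per stage and $R=m+1$. Then $T=J(m+2)\ge J\sqrt\kappa$. The weights at most double the two Hessian bounds in Lemma 5.1, so (A1) holds.

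For type II, use no inner nodes and $m=R=1$. Then $T=2J$. Since $|\delta_{it}|+|1-\delta_{it}|\le3$, we have $\|\nabla^2f_i\|\le3\lambda(c_0+2)\le\sigma$, so (A1) holds again.

For type I we count all requests, and for type II only gradient requests. The links are opened in order. While link $t$ is open, set $\delta_{it}=0$ for the indices of the first $\lfloor d/2\rfloor$ counted requests. At the next counted request, close the link: give all remaining indices equal weights, which are at most $2$, and choose $u_t$. Answer that request and open link $t+1$.

At any point submitted while link $t$ is open, $\xi_s=0$ for all $s\ge t$. Hence later links do not affect the answer. A counted request either has $\delta_{it}=0$ or is answered after link $t$ is fully defined. For type II, link $t$ contributes $\phi_t(\xi_{t-1},0)$ to every value, whatever the weight. Thus all answers agree with the final instance.

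If link $T$ is never closed, complete the undefined weights in the same way. Then $\xi_{\beta_J}=0$ at the output, and the method fails by Lemma 5.1. Each closed link consumes more than $d/2$ counted requests, which gives both bounds. ∎

The second proof lets all the gradients of a batch reveal the same new direction, while the values reveal nothing about the future paths.

**Lemma 5.3.** *Every sufficient budget satisfies $N_bN_g\ge\frac19d\kappa J^2$.*

*Proof.* Let $m,r$ be positive integers with $mr\le\kappa$, and set $R:=r+2$, so that $mR\le3\kappa$. We build an $(m,R)$-network one stage at a time.

- When stage $j$ opens, choose $u_{\alpha_j}$ and start every path $P_{ij}$ at $\alpha_j$.
- At the first request of each batch, create one inner node and choose its direction. Append this node to $P_{ij}$ for each index $i$ requested in the batch, before answering that request.
- When a batch ends, close the stage if it has received $m$ batches or at least $rd$ gradient requests. To close it, choose $u_{\beta_j}$ and append $\beta_j$ to every path. Then open the next stage.

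At termination, all unfinished paths are joined directly to their final terminals. Each stage has at most $m$ inner nodes and receives fewer than $(r+1)d$ gradient requests. Its average path length is therefore at most $R$.

We check that the answers agree with the final instance. At a submitted point, every node whose direction is chosen later has coordinate zero. Later gates, and edges between two such nodes, affect neither values nor gradients. The only other undetermined term of $H_i$ is the edge leaving the current last node $s$ of $P_{ij}$. Its value is $\frac R2\xi_s^2$, whatever the next node is. For a gradient request, $s$ is the node of the current batch. Then $\xi_s=0$, and the gradient of this term vanishes too.

By Lemma 5.1, a successful method must cause all $J$ stages to close. Hence

$$
J\le\frac{N_b}m+\frac{N_g}{rd}\qquad\text{whenever }mr\le\kappa .
$$

This inequality fails for $m=\lfloor2N_b/J\rfloor+1$ and $r=\lfloor2N_g/(dJ)\rfloor+1$, so these integers satisfy $mr>\kappa$. By Lemma 5.2, $N_b\ge N_g/d\ge J$. Thus $m\le3N_b/J$ and $r\le3N_g/(dJ)$, and the claim follows. ∎

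**Theorem 5.4.** *There is an absolute constant $c>0$ such that, for $\Lambda\ge16c_0^2$, every sufficient budget satisfies*

$$
N_f+N_g\ge c\,d\sqrt\kappa\,\Lambda,\qquad N_g\ge c\,(d+\sqrt{d\kappa})\Lambda,\qquad N_bN_g\ge c\,d\kappa\Lambda^2 .
$$

*Proof.* Combine Lemmas 5.2 and 5.3 with $J\ge\Lambda/(32c_0^2)$ and $N_g^2\ge N_bN_g$. ∎

We can now answer the question in terms of the cost $N_f+\omega N_g$, where $\omega\ge1$ is the price of a gradient relative to a value. The experiments in [9] use $\omega=3$, and larger ratios arise when derivatives require forward sensitivity computations. By Theorems 4.3 and 5.4, for $\Lambda\ge\max\{16c_0^2,\log(2\kappa)\}$, the optimal deterministic worst-case cost is

$$
\Theta\left(\frac{\omega\,d\sqrt{L\sigma}\,\Delta_f\,\varepsilon^{-2}}{\min\{\omega,\ \sqrt d,\ \sqrt{L/\sigma}\}}\right). \tag{18}
$$

**Remark 5.5.** (i) Up to a constant, the numerator of (18) is a lower bound for methods that use no values. The denominator measures what the values can save. If only Lipschitz continuity of the gradients is known, then $\sigma=L$ and the saving is bounded by a constant. Randomized methods are stronger in this case, since their complexity is $\Theta(d+\sqrt d\,\Lambda)$ [15].

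(ii) Suppose that a method evaluates $f$ exactly after each batch. Algorithm 1 of [9] does so when its matrices $B_k$ are built from gradients. Then $N_f\ge dN_b$, and Theorem 5.4 gives $N_fN_g\ge c\,d^2\kappa\Lambda^2$. With $N_f=\mathcal O(d\sqrt\kappa\,\Lambda)$, such a method needs $N_g=\Omega(d\sqrt\kappa\,\Lambda)$, whatever rule selects its samples. Algorithm 2 escapes this bound because the point $h$ moves between consecutive requests.

## 6 Conclusion

We determined, up to absolute constants, how many component values and gradients a deterministic method needs to find an approximate stationary point of a smooth finite sum. With the number of passes used by accelerated full-gradient methods, the values reduce the gradient count by a factor of order $\sqrt{\min\{d,L/\sigma\}}$, and further values cannot reduce it more. At that number of passes, no method that pairs each gradient sample with an exact function evaluation gains more than a constant factor.

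These are worst-case oracle results, and the lower bounds require high dimension. The algorithms need the curvature bounds as input and store one model per component. Their constants have not been optimized, and we have not tested them numerically.
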